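# ON THE RECURRENT PEAKS OF THE RELAXATION METHOD FOR INCONSISTENT SYSTEMS OF INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Apply the maximal distance relaxation method, with a fixed parameter $\lambda\in(0,2)$, to a finite inconsistent system of linear inequalities with unit normals. Let $w^*$ be the least possible maximal violation, and put $k=2/(2-\lambda)$. The lower limit of the violation along the sequence is known to be at most $kw^*$. We determine how large the upper limit can be.

If the error bound constant of the Čebyšev set is at least $\mu$, where $\mu\le 1/48$, the worst case lies between $k(48\mu)^{-\lambda/2}w^*$ and $k(67/\mu)^{\lambda/2}w^*$. The bound that follows from Goffin's theorem has order $1/\mu$. If only the dimension $n$ is prescribed, the worst case lies between $k^{n-2}w^*$ and $k^{159n+2}w^*$. Both lower bounds come from periodic sequences, free of ties, for systems of linear equations.

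## SYNOPSIS

Goffin [4, Section 3.4] proved that, on an inconsistent system, a relaxation sequence eventually stays near the set of Čebyšev points. The radius he obtains is inversely proportional to an error bound constant $\mu^*$. As a statement about distances, this has the right order (see the Appendix).

In Čebyšev's problem, however, the quantity to be minimized is the maximal violation, or residual. The residual comes back again and again to about $kw^*$ or less. We ask how high it can go between these returns. There are two answers.

* In terms of $\mu^*$, the exponent $1$ in the residual bound can be lowered to $\lambda/2$, and no further (Theorem 3.1.1).
* In terms of the dimension, there is a bound that does not involve $\mu^*$ at all. It is exponential in $n$, and has to be (Theorem 3.2.1).

For the projection method, $\lambda=1$, the worst recurrent residual thus has order $w^*/\sqrt{\mu^*}$. In $R^n$ it can exceed any number below $2^{n-2}w^*$.

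Chapter I fixes the notation and reviews earlier work. Chapter II contains the tools: a dimension bound for sequences that keep approaching their own past, and a construction that turns a single rise of the residual into a cycle. Chapter III proves the two theorems, and Chapter IV says what remains undetermined.

## CHAPTER I

## THE INCONSISTENT CASE: WHERE MATTERS STAND

### 1.1 Preliminaries

**(1.1.1)** Consider finitely many inequalities $\langle a^i,x\rangle+b^i\ge0$ in $R^n$, with $\|a^i\|=1$. The *residual* at $x$ is
$$f(x)=\max_i\{-\langle a^i,x\rangle-b^i\}.$$
It is convex and 1-Lipschitz. We write $P_\ell=\{x\mid f(x)\le\ell\}$, and $d(x,S)$ for the distance from $x$ to a set $S$.

An equation counts as two opposite inequalities. For a system of equations, therefore, $f(x)=\max_i|\langle a^i,x\rangle+b^i|$.

**(1.1.2)** Fix $\lambda\in(0,2)$. A *relaxation sequence* satisfies
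$$x^{q+1}=x^q+\lambda d_q\,a^{i},\qquad d_q=f(x^q),$$
where $i$ is any index attaining the maximum at $x^q$. It stops if $d_q\le 0$. Throughout, $k=2/(2-\lambda)$, so that
$$\frac1k=1-\frac\lambda2,\qquad k-1=\frac{\lambda k}{2},\qquad 1+\lambda\le e^\lambda\le k^2 .$$

**(1.1.3)** For an inconsistent system, $w^*=\min f>0$ is the *Čebyšev deviation* and $P_{w^*}$ is the *Čebyšev set*. Let $\mu^*$ be the largest number such that
$$\mu^*\,d(x,P_{w^*})\le f(x)-w^*\qquad\text{for all }x .$$
Then $0<\mu^*\le1$; see Hoffman [7] or [4, Theorem 2.7.2].

**(1.1.4)** A *strict cycle* of a system of equations is a periodic relaxation sequence at each point of which exactly one equation has the largest residual. Its *peak* is $\max_q d_q$.

A relaxed projection onto a hyperplane is nonexpansive. Hence every sequence that starts close enough to a point of a strict cycle selects the same equations forever, and its distance from the cycle never exceeds the initial displacement. Our lower bounds therefore hold for open sets of initial points, however ties are broken.

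### 1.2 Earlier Results

The method is due to Agmon [1] and to Motzkin and Schoenberg [8]. Our starting point is the following result.

**(1.2.1) THEOREM** (Goffin [4, Section 3.4]). *For an inconsistent system, $\liminf d_q\le kw^*$. For all large $q$,*
$$d(x^q,P_{w^*})\le 2(k-1)w^*/\mu^* .$$

It follows that $d_q\le(1+2(k-1)/\mu^*)\,w^*$ for large $q$. Amaldi and Hauser [2] prove further boundedness theorems. For equations and $\lambda=1$, Haddock and Needell [5] give error bounds that are again linear in a condition number.

**(1.2.2)** A relaxation step is a subgradient step on $f$ with Polyak's step length and the target value $0$. In our setting the target is too low. The closest results in the literature concern the last iterate of subgradient methods after a prescribed number $T$ of steps.

* With the correct target and $\lambda=1$, Zamani and Glineur [10] find a worst-case error of order $T^{-1/4}$.
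* For a constant step length, Beretta, Cesari, Colomboni and Paudice [3] determine how the worst-case error depends on the dimension. This is the nearest precedent for Theorem 3.2.1.

Those results concern one finite run. Here the system is inconsistent, and the large residuals must recur forever.

We borrow two ideas from that literature. Sliding the comparison point toward the current iterate, as in the proof of Lemma 3.1.2, is a device of Zamani and Glineur [9]. The triangular normals of Lemma 3.1.3 follow the pattern of the examples of Harvey, Liaw, Plan and Randhawa [6] and of [9, 10].

## CHAPTER II

## TOOLS

### 2.1 One Step

**(2.1.1) LEMMA.** *Let $x'$ follow $x$ in a relaxation sequence, and let $d=f(x)$. Then $f(x')\le(1+\lambda)d$, and for every $z$,*
$$\|x'-z\|^2\le\|x-z\|^2+2\lambda d\,\bigl(f(z)-d/k\bigr).$$

*Proof.* The first claim holds because $f$ is 1-Lipschitz. If $a$ is the selected normal, then $\langle a,x-z\rangle\le f(z)-d$. Substitute this into the expansion of $\|x-z+\lambda da\|^2$. Q.E.D.

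In particular, a step with residual $d$ does not increase the distance to any point of $P_{d/k}$. Moreover, the residual cannot stay forever above a fixed positive number exceeding $kf(z)$, since $\|x^q-z\|^2$ would then decrease by a fixed amount at every step. This gives the inequality $\liminf d_q\le kw^*$.

### 2.2 Sequences That Approach Their Past

**(2.2.1) LEMMA.** *Let $p_0,\dots,p_N\in R^n$, with consecutive points distinct. Suppose that*
$$\|p_{j+1}-p_i\|\le\|p_j-p_i\|\qquad(0\le i<j<N).$$
*Then $N\le53n$.*

*Proof.* Translate so that $p_N=0$. For $j<N$ put $u_j=p_{j+1}-p_j$ and $r_j=\|u_j\|$. The hypothesis gives, for $i<j$,
$$\|p_i\|\le \|p_j-p_i\|\le r_i,\qquad \|p_j\|\le2r_i,\qquad \langle p_i,p_j\rangle\le\tfrac12\|p_j\|^2. \tag{1}$$
For $i<j<N$ define
$$c_{ij}=\tfrac12\bigl(\|p_j-p_i\|^2-\|p_{j+1}-p_i\|^2\bigr)\ge0 .$$

(i) Fix $i<N$ and put $\Delta=\max_{j>i}\|p_j\|$. We claim that
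$$\Bigl(\sum_{j>i}c_{ij}^2/r_j^2\Bigr)^{1/2}\le\|p_i\|+\Delta . \tag{2}$$

Take any numbers $\alpha_j\ge0$, for $i<j<N$, with $\sum\alpha_j^2=1$. Put
$$\beta_i=0,\qquad\beta_j=\max_{i<l\le j}\alpha_l/r_l,\qquad\delta_j=\beta_j-\beta_{j-1}.$$
Whenever $\delta_j>0$, we have $\beta_j\|p_j\|\le\beta_jr_j=\alpha_j$. Summation by parts gives
$$\sum_j\frac{\alpha_jc_{ij}}{r_j}\le\sum_j\beta_jc_{ij}
=\frac12\sum_j\delta_j\|p_j\|^2-\Bigl\langle p_i,\sum_j\delta_jp_j\Bigr\rangle .$$
By the last inequality in (1),
$$\Bigl\|\sum_j\delta_jp_j\Bigr\|^2\le\sum_j\delta_j(\delta_j+\beta_{j-1})\|p_j\|^2\le\sum_j\alpha_j^2=1 .$$
Also
$$\sum_j\delta_j\|p_j\|^2\le\int_0^\infty\min(\Delta^2,t^{-2})\,dt=2\Delta .$$
Hence $\sum_j\alpha_jc_{ij}/r_j\le\Delta+\|p_i\|$, which proves (2).

(ii) Let $G$ be the Gram matrix of the $N$ unit vectors $u_j/r_j$. For $j>i+1$ we have $\langle u_i,u_j\rangle=c_{i+1,j}-c_{ij}$, a difference of nonnegative numbers. Apply (2) to $i$ and to $i+1$, and use (1):
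$$\sum_{j>i+1}G_{ij}^2\le\frac{(3r_i)^2+(4r_i)^2}{r_i^2}=25 .$$
Adding the three central diagonals gives $\sum_{i,j}G_{ij}^2\le53N$. Since $G$ has rank at most $n$,
$$N^2=(\operatorname{tr}G)^2\le n\sum_{i,j}G_{ij}^2\le53nN .$$
Q.E.D.

### 2.3 Pairs of Equations

**(2.3.1)** Let $y$ be a coordinate. Let $\varphi$ be an affine function of the other coordinates whose gradient has norm $\eta<1$, and put $\zeta=\sqrt{1-\eta^2}$. The two equations
$$\varphi\pm\zeta y=0$$
have unit normals. We call them a *pair*.

At a point where $\varphi>0$, put $h=\zeta|y|$. The residual of the pair is $d=\varphi+h$. A step on its more violated equation moves the other coordinates by $-\lambda d\,\nabla\varphi$, and gives
$$\varphi'=\varphi-\lambda\eta^2d,\qquad h'=|\lambda\zeta^2d-h| . \tag{3}$$
If $\lambda\zeta^2d>h>0$ and $\varphi'>0$, then $y$ changes sign and
$$d'=2\varphi+(\lambda-1-2\lambda\eta^2)\,d . \tag{4}$$

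For $\eta=0$ the residual tends to $k\varphi$. For small $\eta>0$ the same oscillation is accompanied by a slow drift along $-\nabla\varphi$.

### 2.4 From a Climb to a Cycle

**(2.4.1)** An *$(H,R)$-climb* consists of a system of equations and two points $x^0,z$, with $d_0=f(x^0)>0$, such that:

(i) $f(z)<d_0/k$ and $\|x^0-z\|<Rd_0$;

(ii) every relaxation sequence from $x^0$ has an index $T\ge1$ with $d_T>Hd_0$ and with $d_q>d_0$ for $1\le q\le T$.

**(2.4.2) LEMMA.** *Suppose that there is an $(H,R)$-climb in $R^n$, where $n\ge2$.*

*(a) Some inconsistent system of equations in $R^{n+1}$ has a strict cycle with peak greater than $kHw^*$.*

*(b) In $R^{n+2}$ there is such a system which also satisfies $\mu^*\ge\dfrac{\lambda}{8(R+\lambda)}$.*

*Proof.* **Step 1. Removing ties.** Consider the tree of possible selections from $x^0$, with each branch cut at the first index $T$ satisfying (ii). It is finite by König's lemma. After a small perturbation of the equations, a nonmaximal residual at a node is still nonmaximal, and all the strict inequalities persist. So the perturbed system is still a climb.

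Now fix any list of $q$ selections. The point $x^q$ is then a polynomial in the data $(a^i,b^i)$, which range over a connected analytic manifold. Write $v_i(x)=\langle a^i,x\rangle+b^i$. Neither of the following functions of the data vanishes identically.

* $v_i(x^q)\pm v_j(x^q)$, for $i\ne j$. To see this, take $a^j=\mp a^i$ and $b^i\pm b^j\ne0$.
* $v_i(x^q)\pm v_j(x^0)$, for $q\ge1$. To see this, make all the equations the same, so that $v_i(x^q)=(1-\lambda)^qv_j(x^0)$.

Their zero sets have measure zero, and there are countably many of them. We may therefore assume that the sequence from $x^0$ meets no ties, and that $d_q\neq d_0$ for $q\ge1$. Rescale so that $d_0=1$.

By Lemma 2.1.1 there is a first index $S$ with $d_S<1$, and the points $x^0,\dots,x^S$ lie within distance $R$ of $z$. We have $d_q>1$ for $0<q<S$, and one of these residuals exceeds $H$. Put
$$D=\|x^0-x^S\|,\qquad u=(x^0-x^S)/D .$$
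By convexity,
$$f(x^0-\sigma u)\le1-\sigma(1-d_S)/D\qquad(0\le\sigma\le D). \tag{5}$$

**Step 2. The return.** Add a coordinate $y$ and the pair with $\varphi(x)=w+\eta\langle u,x^0-x\rangle$. We choose $w$ and $\eta$ so that the drift of this pair carries $x^S$ back to $x^0$ in exactly $J$ steps, where $J$ is large and even.

Let $\eta$ range over $[D/(2\lambda J),\,2D/(\lambda J)]$. Without the absolute value, (3) is a linear recurrence for $(\varphi_j,h_j)$, with matrix
$$M=M_0+O(J^{-2}),\qquad M_0=\begin{pmatrix}1&0\\ \lambda&\lambda-1\end{pmatrix}.$$
The matrix $M_0$ has eigenvectors $(1/k,\lambda/2)$ and $(0,1)$, with eigenvalues $1$ and $\lambda-1$. Its powers are bounded, so $M^j=M_0^j+O(1/J)$ for $j\le J$.

Start the recurrence at $(1/k,\lambda/2+\xi)$. The condition $h_J=h_0$ has a unique solution $\xi=O(1/J)$, continuous in $\eta$. Write $\delta_j=\varphi_j+h_j$, and multiply the whole solution by the factor $1+O(1/J)$ that makes
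$$\delta_J=1-J^{-2}.$$
Then $(\varphi_j,h_j)=(1/k,\lambda/2)+O(1/J)$ for all $j\le J$. Both entries are positive, so omitting the absolute value was legitimate.

At the two ends of the interval for $\eta$, the total drift $\lambda\eta\sum_{j<J}\delta_j$ is close to $D/2$ and to $2D$. Choose $\eta$ to make it equal to $D$, and put $w=\varphi_J$. Successive steps on the pair then pass through the points
$$\bigl(x^0-\sigma_ju,\ (-1)^jh_j/\zeta\bigr),\qquad \sigma_j=\lambda\eta\sum_{l=j}^{J-1}\delta_l\ge\frac{(J-j)D}{3J}.$$
They lead from $(x^S,h_0/\zeta)$ to $(x^0,h_0/\zeta)$.

**Step 3. The selections.** The first increment of the recurrence is $(O(J^{-2}),O(J^{-1}))$. Applying $M^j$ shows that the $j$-th increment is $O(J^{-2}+|\lambda-1|^jJ^{-1})$. Summing the increments from $j$ onward gives
$$\delta_j=1-O\bigl((J-j)J^{-2}\bigr)\qquad(j<J).$$
For large $J$ this exceeds the bound (5) at $\sigma_j$. Hence the pair is strictly preferred throughout the return. Its two equations are not tied, because $\varphi_j,h_j>0$.

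At $(x^0,h_0/\zeta)$ the pair has residual $\delta_J<1$. At $(x^q,h_0/\zeta)$, for $0<q<S$, it has residual $1+O(1/J)<d_q$. So the original sequence is repeated, and we have a strict cycle.

The system is inconsistent, since otherwise Lemma 2.1.1 would make the distance to a solution decrease strictly around the cycle.

Choose $\varepsilon\in(0,\lambda/8)$ so that $\max_{q<S}d_q>kHw_1$, where $w_1=1/k+\varepsilon$. For large $J$ the residual at $Z=(z,0)$ is less than $w_1$. Thus $w^*<w_1$, which proves (a).

**Step 4. The error bound.** The cycle lies within distance $R+\lambda$ of $Z$. Put $\beta=\lambda/(4(R+\lambda))$. Take a finite set $U$ of unit vectors in $R^{n+1}$ such that $\max_{v\in U}\langle v,X\rangle\ge\|X\|/2$ for all $X$. Add a coordinate $y'$ and the equations
$$w_1+\beta\langle v,X-Z\rangle\pm\sqrt{1-\beta^2}\,y'=0\qquad(v\in U).$$

On the cycle, with $y'=0$, their residuals are at most $w_1+\lambda/4<1-\lambda/8$. The residuals of the cycle are at least $1-O(1/J)$, so it remains a strict cycle.

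The residual of the enlarged system equals $w_1$ at $(Z,0)$. Everywhere it is at least
$$w_1+\tfrac\beta2\,\|(X-Z,y')\| .$$
Hence $w^*=w_1$ and $\mu^*\ge\beta/2$. Q.E.D.

## CHAPTER III

## THE HEIGHT OF THE PEAKS

### 3.1 Dependence on the Error Bound Constant

**(3.1.1) THEOREM.** *Let $\lambda\in(0,2)$.*

*(i) Every relaxation sequence of an inconsistent system satisfies, for all large $q$,*
$$d_q\le k\,(67/\mu^*)^{\lambda/2}\,w^* .$$

*(ii) For each $\mu\in(0,1/48]$ there is an inconsistent system of equations, in dimension $O(\mu^{-2})$ and with $\mu^*\ge\mu$, that has a strict cycle with peak greater than*
$$k\,(48\mu)^{-\lambda/2}\,w^* .$$

For part (i), we control the distances to all the sets $P_\ell$ at once. Rescale so that $w^*=1$, and define
$$\gamma=\frac1{k-1},\qquad \rho=\frac{9(k-1)}{\mu^*},\qquad \Psi(\ell)=\rho^2\ell^{-2\gamma}+\lambda^2k\,\ell^2,$$
$$\Omega=\{x\mid d(x,P_\ell)^2\le\Psi(\ell)\ \text{ for all }\ell\ge1\}.$$

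**(3.1.2) LEMMA.** *Every relaxation sequence enters $\Omega$ and never leaves it.*

*Proof.* We repeatedly use $\ell^{-\gamma}\ge e^{-\gamma(\ell-1)}$.

Since $\liminf d_q\le k$, some iterate $x$ has $f(x)\le1+\frac32(k-1)$. If $\ell\ge f(x)$, then $x\in P_\ell$. If $1\le\ell<f(x)$, then
$$d(x,P_\ell)\le d(x,P_1)\le\rho/6\le\rho e^{-3/2}\le\rho\ell^{-\gamma}.$$
So $x\in\Omega$.

Now let $x\in\Omega$, let $x'$ follow it, and put $d=f(x)$. Fix $\ell\ge1$.

*Case 1: $\ell\ge d$.* Then $x\in P_\ell$, so $d(x',P_\ell)\le\lambda d\le\lambda\ell$.

*Case 2: $\ell<d<k$.* Then
$$d(x',P_\ell)\le\frac{k-1}{\mu^*}+\lambda k\le\frac\rho3\le\frac\rho e\le\rho\ell^{-\gamma}.$$

*Case 3: $\ell\le d/k$.* Lemma 2.1.1 gives $d(x',P_\ell)\le d(x,P_\ell)$.

*Case 4: $1\le d/k<\ell<d$.* Put $\ell_0=d/k$ and write $\ell=(1-\theta)\ell_0+\theta d$, where $0<\theta<1$. Let $z_0$ be the projection of $x$ onto $P_{\ell_0}$. By convexity, $z=(1-\theta)z_0+\theta x$ belongs to $P_\ell$. Lemma 2.1.1 gives
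$$\|x'-z\|^2\le(1-\theta)^2\Psi(\ell_0)+2\lambda d(\ell-\ell_0)=(1-\theta)^2\Psi(\ell_0)+\theta\lambda^2d^2 .$$
We compare the two terms of $\Psi$ separately. Since $\ell/\ell_0=1+\theta(k-1)$,
$$(\ell/\ell_0)^{-2\gamma}\ge e^{-2\theta}\ge(1-\theta)^2 .$$
Furthermore,
$$\lambda^2k\bigl(\ell^2-(1-\theta)^2\ell_0^2\bigr)=\lambda^2k\,\theta d\,\bigl(\ell+(1-\theta)\ell_0\bigr)\ge\theta\lambda^2d^2 .$$
Together these give $\|x'-z\|^2\le\Psi(\ell)$. Q.E.D.

For part (ii) we need a climb.

**(3.1.3) LEMMA.** *For $0<b\le1/3$ there is an $(H,R)$-climb in dimension $O(b^{-2})$ with*
$$H=(3b)^{-\lambda/2},\qquad R=2\lambda/b-\lambda .$$

*Proof.* Define
$$B_0=b^2,\qquad\alpha_t=\sqrt{1-B_t},\qquad\beta_t=2B_t/\alpha_t,\qquad B_{t+1}=B_t+\beta_t^2=B_t\,\frac{1+3B_t}{1-B_t}.$$
Stop at the first $T$ with $B_T\ge1/4$; then $B_T<7/12$. Each step lowers $1/B_t$ by $4/(1+3B_t)\ge2$, so $T\le1/(2b^2)$.

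In an orthonormal basis $g,g_0,\dots,g_T$ put
$$a^t=bg-\sum_{s<t}\beta_sg_s+\alpha_tg_t\qquad(0\le t\le T).$$
These are unit vectors, and $\langle a^s,a^t\rangle=B_s-\alpha_s\beta_s=-B_s$ for $s<t$.

Consider the equations $v_t(x)=1-\langle a^t,x\rangle=0$. Start at $x^0=0$ and select them in the order $0,1,\dots$. By induction, all the values $v_t(x^s)$ with $t\ge s$ are equal to
$$d_s=\prod_{r<s}(1+\lambda B_r).$$
For $t<s$ we have
$$v_t(x^s)=(1-\lambda)d_t+\lambda B_t\sum_{t<r<s}d_r .$$
Since $B_t\le B_r$, the second term lies between $0$ and $d_s-d_{t+1}$. Therefore $|v_t(x^s)|<d_s$, and the proposed order is a legitimate relaxation sequence.

For $0\le B\le1/4$ we have
$$\log\frac{1+3B}{1-B}\le4B,\qquad\log(1+\lambda B)\ge\lambda(B-B^2).$$
Also $\sum_{t<T}B_t^2\le B_T/4$, because $\beta_t^2\ge4B_t^2$. Hence
$$\log d_T\ge\frac\lambda4\Bigl(\log\frac{B_T}{b^2}-B_T\Bigr)>\frac\lambda4\log\frac1{9b^2},$$
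where we used $B_Te^{-B_T}\ge\frac14e^{-1/4}>\frac19$. Thus $d_T>H$.

The point $z=\min(\lambda,1)\,g/b$ satisfies $f(z)=1-\min(\lambda,1)<1/k$ and $\|z\|\le\lambda/b<R$.

Finally, replace $v_t$ by $v_t-t\varepsilon$. At step $s$, equation $s$ now beats each equation $t>s$ by $(t-s)\varepsilon$. For small $\varepsilon>0$ all the other strict inequalities persist. The order of selection is then forced, and we have a climb. Q.E.D.

*Proof of Theorem 3.1.1.* (i) Let $x\in\Omega$ and take $\ell=(9/\mu^*)^{\lambda/2}\ge1$. Since $1+\gamma=2/\lambda$, we have $\rho\ell^{-\gamma}=(k-1)\ell$. Consequently
$$f(x)\le\ell+\sqrt{\Psi(\ell)}\le(k+\lambda\sqrt k)\,\ell\le ke^\lambda\ell=k\,(9e^2/\mu^*)^{\lambda/2}.$$
As $9e^2<67$, Lemma 3.1.2 completes this part.

(ii) Apply Lemma 3.1.3 with $b=16\mu$, and then Lemma 2.4.2(b). The resulting system has $\mu^*\ge b/16=\mu$, and its cycle has the required peak. Q.E.D.

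### 3.2 Dependence on the Dimension

**(3.2.1) THEOREM.** *Let $\lambda\in(0,2)$ and $n\ge1$.*

*(i) For any system in $R^n$, any relaxation sequence and any indices $Q\le T$ with $d_T>0$,*
$$d_T\le k^{159n+1}\,d_Q .$$
*If the system is inconsistent, then $\limsup d_q\le k^{159n+2}\,w^*$.*

*(ii) For every $K<k^{n-2}$, some inconsistent system of equations in $R^n$ has a strict cycle with peak greater than $Kw^*$.*

We first construct a climb that gains a factor $k$ for each added coordinate. It is a relay of pairs. Each pair multiplies the residual by $k$ through its oscillation, while its drift brings the next pair up to the new level.

**(3.2.2) LEMMA.** *For $N\ge1$ and $H<k^N$, there is an $(H,R)$-climb, for some $R$, whose system consists of $2N$ consistent equations in $R^{N+2}$.*

*Proof.* The coordinates are $s_1,\dots,s_N,y_1,y_2$. Subscripts of $y$ are read modulo 2. Put
$$c=(k-1)/k^2<1,\qquad\varepsilon_N=\varepsilon,\qquad\varepsilon_{j-1}=\varepsilon_j^2 .$$
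All estimates refer to $\varepsilon\to0$, with $N$ and $\lambda$ fixed. Pair $j$ is $\varphi_j\pm\zeta_jy_j=0$, where
$$\varphi_1=1-\varepsilon_1^2s_1,\qquad
\varphi_j=\varepsilon_{j-1}s_{j-1}-\varepsilon_j^2s_j+c\,\varepsilon_j^3y_{j-1}\quad(2\le j\le N).$$
Here $\eta_j^2=\|\nabla\varphi_j\|^2=O(\varepsilon_j^4)$. A solution $z$ is obtained by setting $y_1=y_2=0$ and solving successively for the $s_j$. Take $x^0=0$, so that $d_0=1$.

We show that every sequence uses the pairs in consecutive stages $1,\dots,N$. At the start of stage $j$, pair $j$ is selected and
$$s_i=0\ \ (i\ge j),\qquad\varphi_i=k^{i-1}+o(1)\ \ (i\le j),\qquad y_j=o(1),\qquad y_{j-1}=ck^j+o(1). \tag{6}$$
For $j=1$ the last condition is replaced by $y_0=0$, and (6) then holds at $x^0$. Assume (6) for some $j$.

(a) *Motion during the stage.* Suppose that $t$ steps have been taken on pair $j$. Let $\tau$ be $\lambda\varepsilon_j^3$ times the sum of their residuals, and consider the range $\tau\le2k^j$.

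We have $s_j=\tau/\varepsilon_j$. If $j\ge2$, then $s_{j-1}$ has decreased by $\tau/\varepsilon_j$, and $y_{j-1}$ by $c\tau$. By (3), $\varphi_j$ has changed by $\tau\eta_j^2/\varepsilon_j^3=o(1)$.

The recurrence (3) for $h$ is a contraction, uniformly in small $\varepsilon$. So, uniformly in $t$,
$$h_t=(k-1)k^{j-1}\bigl(1-(\lambda-1)^t\bigr)+o(1).$$
The residual of pair $j$ is therefore
$$\delta_t=k^j-(k-1)k^{j-1}(\lambda-1)^t+o(1). \tag{7}$$
For $t\ge1$ it exceeds $k^{j-1}$ by a fixed positive amount, and the sign of $y_j$ alternates.

In particular, both $y$-coordinates stay bounded. It follows that $\varphi_i=k^{i-1}+o(1)$ for $i\le j$, that $\varphi_i=o(1)$ for $i>j+1$, and, if $j<N$, that
$$\varphi_{j+1}=\tau+c\,\varepsilon_{j+1}^3y_j . \tag{8}$$

(b) *Only pair $j+1$ can take over.* Let $t\ge1$.

A pair $i\ne j$ of the same parity as $j$ uses the coordinate $y_j$, and $|\varphi_i|$ is smaller than $\varphi_j$ by a fixed amount. So its residual is less than $\delta_t$.

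A pair $i\neq j+1$ of the opposite parity has residual at most
$$k^{j-2}+ck^j+o(1)=k^{j-1}+o(1)<\delta_t .$$

(c) *The end of the stage.* Let $j<N$. The residual of pair $j+1$ is
$$\tau+c\,|k^j-\tau|+o(1),$$
where the middle term is absent if $j=1$. For bounded $t$ it is at most $ck^j+o(1)<k^{j-1}$. For large $t$, (7) shows that $\delta_t$ is close to $k^j$. Since $c<1$, pair $j+1$ takes over when $\tau=k^j+o(1)$. This happens after a number of steps of order $\varepsilon_j^{-3}$.

At that moment all of (6) holds for $j+1$, except that we know only $|y_j|=ck^{j+1}+o(1)$. It remains to show that $y_j>0$.

By (3), one step changes $\varphi_j$ by $O(\varepsilon_j^4)$. Taking differences in (4) therefore gives $\delta_t-\delta_{t-1}=O(\varepsilon_j^4)$ at the end of the stage, the initial transient being exponentially small by then. One step changes $\tau$ and $y_{j-1}$ by $O(\varepsilon_j^3)$. All these changes are $o(\varepsilon_{j+1}^3)$.

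Suppose that $y_j<0$ when pair $j+1$ is first selected. One step earlier, $y_j$ was positive. By (8), the residual of pair $j+1$ minus that of pair $j$ was then larger by a positive multiple of $\varepsilon_{j+1}^3$, and so was strictly positive. This contradicts the selection of pair $j$ at that step. Thus (6) holds for $j+1$.

By (7), all residuals after $d_0$ exceed $1$ during these stages, and in stage $N$ they exceed $H$ after a bounded number of steps. For small $\varepsilon$ we have a climb, with any $R>\|z\|$. Q.E.D.

*Proof of Theorem 3.2.1.* (i) Put $t_0=T$. Given $t_j$, let $t_{j+1}$ be the last index in $[Q,t_j)$ whose residual is less than $d_{t_j}/k$. Stop at $t_N$, when no such index exists. Then $d_{t_N}\le kd_Q$. By the choice of $t_{j+1}$ and Lemma 2.1.1,
$$d_{t_j}/k\le d_{t_{j+1}+1}\le(1+\lambda)\,d_{t_{j+1}} .$$
Hence
$$d_T\le k\bigl(k(1+\lambda)\bigr)^Nd_Q\le k^{3N+1}d_Q .$$

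By induction, $d_{t_j}$ is the smallest residual on $[t_j,T]$. Put $p_j=x^{t_{N-j}}$. If $i<j<N$, every step from $p_j$ to $p_{j+1}$ has residual at least $f(p_j)>kf(p_i)$. By Lemma 2.1.1, none of these steps increases the distance to $p_i$.

The points $p_j$ are distinct, since their residuals are. Lemma 2.2.1 gives $N\le53n$, which proves the first claim. The second follows from $\liminf d_q\le kw^*$.

(ii) For $n\ge4$, apply Lemma 3.2.2 with $N=n-3$, and then Lemma 2.4.2(a). For $n\le3$ we have $k^{n-2}\le k$, and Example (A.1) suffices. Q.E.D.

*Remark.* Goffin observes, within the proof of [4, Theorem 3.3.1], that the residual is monotone on smooth enough cones. For general consistent systems in $R^n$ with $n\geq 3$, Lemma 3.2.2 and part (i) place the supremum of its growth factor between $k^{n-2}$ and $k^{159n+1}$.

## CHAPTER IV

## CONCLUSIONS

On an inconsistent system, the best iterate of the relaxation method is asymptotically within the factor $k$ of optimal. No factor depending on $\lambda$ alone holds for the current iterate, however long the method runs. The additional loss has order $(\mu^*)^{-\lambda/2}$ in the worst case. When only the dimension is prescribed, the worst factor is $k^{\Theta(n)}$.

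The exponent $\lambda/2$ is exact, but we have not determined the best constant multiplying $n$. We have also not found the joint dependence on $n$ and $\mu^*$. The examples for Theorem 3.1.1 use a high dimension, and in those for Theorem 3.2.1 we do not control $\mu^*$.

## APPENDIX

**(A.1)** This is the example of [4, A.1.1.2], written with equations. The system $y=1$, $y=-1$ has $f=1+|y|$ and $w^*=1$. The points $y=\pm(k-1)$ form a strict cycle with peak $k$. Unused coordinates may be added freely.

**(A.2)** The order of the distance bound in Theorem 1.2.1 cannot be improved. For $0<\beta\le1/2$, add to (A.1) two coordinates $s,y'$ and the four equations
$$1\pm\beta s\pm\sqrt{1-\beta^2}\,y'=0 .$$
Then $w^*=1$, the Čebyšev set is $\{0\}$, and $\beta/2\le\mu^*\le\beta$. The cycle of (A.1) persists with $y'=0$ and any fixed $s$ such that $|s|<(k-1)/\beta$. Its distance from the Čebyšev set can thus have order $(k-1)/\mu^*$, although its residual is only $k$.

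## BIBLIOGRAPHY

[1] Agmon, S., "The Relaxation Method for Linear Inequalities," Canadian J. Math., Vol. 6, pp. 382–392, (1954).

[2] Amaldi, E. and R. Hauser, "Boundedness Theorems for the Relaxation Method," Math. Oper. Res., Vol. 30, pp. 939–955, (2005).

[3] Beretta, G., T. Cesari, R. Colomboni and A. Paudice, "A Minimax Analysis of the Last Iterate of the SubGradient Method in Finite Dimension," arXiv:2607.15980, (2026).

[4] Goffin, J. L., "On the Finite Convergence of the Relaxation Method for Solving Systems of Inequalities," ORC 71-36, Operations Research Center, University of California, Berkeley, (1971).

[5] Haddock, J. and D. Needell, "On Motzkin's Method for Inconsistent Linear Systems," arXiv:1802.03126, (2018).

[6] Harvey, N. J. A., C. Liaw, Y. Plan and S. Randhawa, "Tight Analyses for Non-Smooth Stochastic Gradient Descent," Proc. Conference on Learning Theory, (2019).

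[7] Hoffman, A. J., "On Approximate Solutions of Systems of Linear Inequalities," J. Res. Nat. Bur. Standards, Vol. 49, pp. 263–265, (1952).

[8] Motzkin, T. S. and I. J. Schoenberg, "The Relaxation Method for Linear Inequalities," Canadian J. Math., Vol. 6, pp. 393–404, (1954).

[9] Zamani, M. and F. Glineur, "Exact Convergence Rate of the Last Iterate in Subgradient Methods," arXiv:2307.11134, (2023).

[10] Zamani, M. and F. Glineur, "Exact Convergence Rate of the Subgradient Method by Using Polyak Step Size," arXiv:2407.15195, (2024).
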